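\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Clustering Almost Stable Data: The Threshold Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point is $\alpha$-stable in a clustering if it is more than $\alpha$ times closer to its own center than to any other. When every point is stable in the optimum, $k$-median is known to be solvable in polynomial time for $\alpha\ge2$ and NP-hard for $\alpha<2$. We ask what survives when some points are unstable.

For every $\alpha>3$ and $\epsilon>0$, we give a randomized polynomial time algorithm that competes with every clustering of every metric instance. Its cost is at most $1+\epsilon$ times the cost of that clustering, plus a constant times the cost of its unstable points. For $\alpha>2+\sqrt3$ we replace $1+\epsilon$ by exactly $1$. Both results hold for $k$-median and $k$-means, for any number of clusters of any sizes. For $\alpha<3$, we show that approximation within a factor below $1+1/e$ is NP-hard even if the unstable points carry only an $n^{-1+\delta}$ fraction of the optimal cost. The threshold for almost stable data is therefore $3$.
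\end{abstract}

\section{Introduction}

The standard clustering objectives are NP-hard even to approximate closely, yet data with real cluster structure often seems easy to cluster. Bilu and Linial~\cite{BL} proposed to explain this through \textbf{perturbation resilience}, the assumption that small changes to the distances leave the optimum unchanged. Awasthi~et~al.~\cite{ABS} isolated a consequence of resilience, called center proximity or \textbf{center stability}: each point is more than $\alpha$ times closer to its own optimal center than to any other.

The complexity of center stable instances is now understood. When centers are chosen from the data, Ben-David and Reyzin~\cite{BR} prove that $k$-median is NP-hard for $\alpha<2$, and Angelidakis~et~al.~\cite{AMM} solve it exactly for $\alpha\ge2$. Ben-David and Reyzin also show how much the assumption demands. Above $2+\sqrt3$ it forces \textbf{strict separation}, in which a point's whole cluster is nearer to it than any outside point is. They question whether real data satisfies such conditions, and they suggest relaxing them.

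The most evident weakness of center stability is that it must hold at every point. One point halfway between two centers destroys it. The algorithms are brittle too, since they rest on linkage trees, which a few stray points can rearrange~\cite{BW}. We would like a guarantee that needs no promise and worsens only in proportion to the unstable part of the data.

\subsection{Our results}

For a set $C$ of $k$ centers, let $\Phi(C)$ be its $k$-median or $k$-means cost. Let $\Psi_\alpha(C)$ be the part of this cost paid by points that are not $\alpha$-stable. We seek a set $X$ of at most $k$ centers with
\begin{equation}\label{eq:goal}
\Phi(X)\le(1+\epsilon)\,\Phi(C)+K\,\Psi_\alpha(C)\qquad\text{for every set $C$ of $k$ centers,}
\end{equation}
where $K$ does not depend on the instance. Such an $X$ is always a constant factor approximation. It is nearly optimal whenever some nearly optimal clustering spends little on unstable points.

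In Section~\ref{sec:lower} we show that~\eqref{eq:goal} is NP-hard to achieve for $\alpha<3$ and $\epsilon<1/e$, even if $K$ may be almost linear in the number of points (Theorem~\ref{thm:lower}). Between $2$ and $3$, fully stable instances can thus be solved exactly, while almost stable ones have no approximation scheme.

Our main results are the matching algorithms. Section~\ref{sec:anchors} develops a way to pay for points that an algorithm fails to place. In Section~\ref{sec:exact} we achieve~\eqref{eq:goal} with $\epsilon=0$ for every $\alpha>2+\sqrt3$ (Theorem~\ref{thm:exact}). The tool is a random hierarchy in which each point, at each scale, represents exactly one point in expectation. This limits how much of the data an unstable point can lead astray.

Finally, in Section~\ref{sec:three} we achieve~\eqref{eq:goal} for every $\alpha>3$ and $\epsilon>0$ (Theorem~\ref{thm:three}). In this range no single hierarchy contains all stable clusterings. We use a linear program that asks for a fractional clustering having few conflicts with \emph{every} fractional clustering. A solution then has few conflicts with itself, and this lets us round it almost without loss.

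We measure unstable points by their cost because their number says too little. Adding one large, tight, remote cluster to a hard instance makes almost all points stable without making the instance easier.

\subsection{Previous work}

\subsubsection{Stability at every point}

Exact algorithms for center stable instances were given for $\alpha=3$ by Awasthi~et~al.~\cite{ABS}, for $1+\sqrt2$ by Balcan and Liang~\cite{BaL}, and for $2$ by Angelidakis~et~al.~\cite{AMM}. The last result shows that the clusters are subtrees of a minimum spanning tree, an argument we reuse in Lemma~\ref{lem:forest}. When centers may lie outside the data, Awasthi~et~al.\ give an algorithm for $2+\sqrt3$ and prove hardness below $3$. Our lower bound is a short adaptation of theirs and of the coverage reduction of Guha and Khuller~\cite{GK}: a few unstable data points can play the role of outside centers.

\subsubsection{Stability with exceptions}

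Balcan~et~al.~\cite{BBV} and Balcan, Liang and Gupta~\cite{BLG} build hierarchies for data that is well separated once some points are removed. Balcan and Liang~\cite{BaL} find nearly optimal $k$-median solutions, for $\alpha>2+\sqrt3$, when perturbations may change the optimum on a few points. These results need every cluster to be larger than the entire exceptional set. Deshpande~et~al.~\cite{DLS} tolerate unstable points in Euclidean $k$-means for any $\alpha>1$, with balanced clusters and time exponential in $k$.

Balcan and White~\cite{BW} ask for algorithms that remain useful when only part of the data is stable. Building on~\cite{CS}, they show that local search finds each optimal $k$-median cluster that survives all $(3+\epsilon)$-perturbations, while giving a $(3+\epsilon)$-approximation overall. A cluster containing a single ambiguous point need not meet their condition. Chekuri and Gupta~\cite{CG} study resilience for a different objective, in which outliers are discarded for free.

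Our bounds do not subsume these results within their own regimes. To our knowledge, however, no guarantee of the form~\eqref{eq:goal} was known in general metrics for arbitrary $k$ and small $\epsilon$, at any constant $\alpha$.

\section{Notation and preliminaries}\label{sec:prelim}

An instance consists of a finite metric space $(F,d)$ with rational distances, a set $S\subseteq F$ of $n$ data points, and an integer $k\ge2$. Centers are chosen from $F$, and the instance is \textbf{proper} if $F=S$. The cost of $X\subseteq F$ is
$$\Phi(X)=\sum_{p\in S}d(p,X)^q,\qquad d(p,X)=\min_{x\in X}d(p,x),$$
where $q=1$ for \textbf{$k$-median} and $q=2$ for \textbf{$k$-means}. We write $B(x,t)=\{p\in S:d(p,x)\le t\}$.

Fix any set $C$ of $k$ centers, not necessarily optimal. Let $V_c\subseteq S$ be the cluster of $c\in C$ when points go to their nearest centers, with ties broken arbitrarily. Let $r(p)\le s(p)$ be the distances from $p$ to its nearest and second nearest centers. The function $s$ is $1$-Lipschitz. With $D_c=d(c,C\setminus\{c\})$, we have
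\begin{equation}\label{eq:sD}
|s(p)-D_c|\le r(p)\qquad\text{for }p\in V_c.
\end{equation}

\begin{definition}
A point $p\in S$ is \textbf{$\alpha$-stable} for $C$ if $\alpha r(p)<s(p)$. Let $U$ be the set of unstable points, and let $G_c=V_c\setminus U$. The \textbf{unstable cost} of $C$ is
$$\Psi_\alpha(C)=\sum_{u\in U}r(u)^q.$$
\end{definition}

The following inequalities appear in~\cite{ABS,BaL,BR}. We include the proof to confirm that only the points involved need to be stable.

\begin{lemma}\label{lem:geo}
Let $\alpha>3$, let $x,x'\in G_c$, and let $v\in G_{c'}$ with $c'\ne c$. Then
\begin{enumerate}
\item[(a)] $r(x)<D_c/(\alpha-1)$ and $D_c/2\le s(x)\le3D_c/2$;
\item[(b)] $d(v,c)>\alpha D_c/(\alpha+1)$;
\item[(c)] $d(x,v)>(\alpha-1)\max\{r(x),r(v)\}$;
\item[(d)] $d(x,x')\le2s(x)/(\alpha-1)$ and $d(x,v)\ge(1-1/\alpha)s(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:sD}. For (b), use $D_c\le d(v,c)+r(v)<(1+1/\alpha)d(v,c)$. For (c), assume by symmetry that $r(x)\ge r(v)$; then $d(x,v)\ge d(x,c')-r(v)>(\alpha-1)r(x)$. For (d), note that $\alpha d(x,x')\le s(x)+s(x')\le2s(x)+d(x,x')$, and that (c) gives $s(x)\le d(x,v)+r(v)\le\frac{\alpha}{\alpha-1}d(x,v)$.
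\end{proof}

For $\alpha>3$ we put $B_c=B(c,D_c/(\alpha-1))$. Its radius is less than $D_c/2$, so $G_c\subseteq B_c\subseteq V_c$.

Constants hidden by $O(\cdot)$ depend only on $\alpha$. Lowering $\alpha$ can only lower $\Psi_\alpha$, so our algorithms may take $\alpha$ to be rational. We analyze one run of each algorithm against the set $C$ that minimizes the claimed bound, and show that it succeeds with constant probability. Repeating, and keeping the cheapest set of at most $k$ centers, raises this to $1-2^{-n}$.

\section{Lower bound}\label{sec:lower}

We use Feige's theorem on maximum coverage~\cite{Feige}, in the following form given by his construction. The input is an integer $k$ and $m\ge k$ subsets of a universe $\Omega$, each of size $|\Omega|/k$. For every $\delta>0$, it is NP-hard to distinguish the case that some $k$ sets cover $\Omega$ from the case that any $k$ sets miss at least $(1/e-\delta/2)|\Omega|$ elements.

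\begin{theorem}\label{thm:lower}
Let $1<\alpha<3$ and $0<\delta<1/e$. It is NP-hard to approximate $k$-median or $k$-means within a factor $1+1/e-\delta$, even on proper instances whose optimum $C$ satisfies $\Psi_\alpha(C)\le n^{-1+\delta}\Phi(C)$.
\end{theorem}

\begin{proof}
Let $N=\lceil100m/\delta\rceil^{\lceil1/\delta\rceil}$. Create one point for each set and $N$ points for each element. An element point is at distance $1$ from the sets containing its element and at distance $3$ from the other sets. All remaining pairs of distinct points are at distance $2$. This is a metric, because two steps of length $1$ always join points of the same kind. Put $Q=N|\Omega|+4m$.

Suppose some $k$ sets cover $\Omega$. Then they partition $\Omega$, and as centers they cost at most $Q$. Any choice of $k$ centers that is not such a cover misses an element, and costs at least $N|\Omega|+N-2k>Q$. So an optimum $C$ is a cover, and every element point has $r=1$ and $s=3$. Only set points can be unstable. Since $\Phi(C)\ge n/2$ and $n^\delta\ge8m$, we get $\Psi_\alpha(C)\le4m\le n^{-1+\delta}\Phi(C)$.

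In the other case, every solution costs at least $(1+1/e-\delta/2)N|\Omega|-2k>(1+1/e-\delta)Q$.
\end{proof}

\section{Paying for leftover points}\label{sec:anchors}

From now on $\alpha>3$. Both algorithms find approximations to the stable clusters and send the remaining points to a random set of fallback centers.

\subsection{Anchors}

We use a version of the radii of Mettu and Plaxton~\cite{MP}. Given a price $\lambda>0$, define for $x\in F$
$$\rho(x)=\min\{t>0:t^q|B(x,t)|\ge\lambda\}.$$
The function $\rho$ is $1$-Lipschitz. It is nondecreasing in $\lambda$, and doubling $\lambda$ at most doubles $\rho^q$. At least $\lambda/\rho(x)^q$ data points are within distance $\rho(x)$ of $x$, and at most that many are strictly closer.

Scan $F$ in nondecreasing order of $\rho$, and keep $x$ if no point already kept is within distance $10\rho(x)$. For each kept $x$, choose a uniformly random point of $B(x,\rho(x))$. These balls are disjoint. The chosen points form the set $Z$ of \textbf{anchors}. Let $z(p)$ be an anchor nearest to $p$, and define the penalty $\pi(p)=(3d(p,Z))^q$. We extend $\pi$, and all later weights, to sets by summation.

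\begin{lemma}\label{lem:anchors}
\begin{enumerate}
\item[(a)] Every $x\in F$ has $d(x,Z)\le11\rho(x)$. In particular, $\pi(p)=O(\rho(p)^q)$.
\item[(b)] Distinct anchors satisfy $d(z,z')>4\max\{\rho(z),\rho(z')\}$.
\item[(c)] Every $p\in S$ has $\Pr[p\in Z]\le4\rho(p)^q/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $x$ is within $10\rho(x)$ of a kept point whose radius is no larger, which gives (a). For (b), let $t$ be the larger radius of the two kept points that produced $z$ and $z'$. Then $d(z,z')>8t$, while $\rho(z),\rho(z')\le2t$.

For (c), let $p\in B(x,\rho(x))$ with $x$ kept. If $\rho(p)<\rho(x)/2$, then a kept point of radius at most $\rho(p)$ lies within $6\rho(x)$ of $x$, and $x$ would not have been kept. Hence $\Pr[p\in Z]\le\rho(x)^q/\lambda\le4\rho(p)^q/\lambda$.
\end{proof}

The \textbf{inner set} of $c\in C$ is $I_c=\{p\in V_c:r(p)<\rho(c)/2\}$. We call $c$ \textbf{redundant} if $D_c\le\rho(c)/2$. We call $c$ \textbf{free} if $D_c\le\rho(c)$ and $I_c$ contains no anchor.

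\begin{lemma}\label{lem:inner}
\begin{enumerate}
\item[(a)] Each $I_c$ contains at most one anchor, and $\sum_{p\in I_c}\rho(p)^q\le3\lambda$. If $c$ is redundant or free, then $G_c\subseteq I_c$.
\item[(b)] A point in no inner set has $\rho(p)\le3r(p)$. A point in no inner set of a redundant center has $\rho(p)\le5s(p)$.
\item[(c)] There are at least half as many free centers as redundant centers.
\end{enumerate}
\end{lemma}

\begin{proof}
Points of $I_c$ have $\rho(c)/2<\rho(p)<3\rho(c)/2$, and there are at most $\lambda/\rho(c)^q$ of them. With Lemmas~\ref{lem:anchors}(b) and~\ref{lem:geo}(a), this gives (a).

For (b), let $p\in V_c$ and use $\rho(p)\le\rho(c)+r(p)$. If $p\notin I_c$, then $\rho(c)\le2r(p)$. If $c$ is not redundant, then $\rho(c)<2D_c\le4s(p)$.

For (c), a redundant center with no anchor in its inner set is itself free. Consider a redundant $c$ with an anchor $z\in I_c$, and let $c'$ be its nearest other center. Then $D_{c'}\le\rho(c)/2\le\rho(c')\le3\rho(c)/2$ and $d(z,c')<\rho(c)<2\rho(z)$. An anchor in $I_{c'}$ would be a second anchor within $7\rho(c)/4<4\rho(z)$ of $z$. So $c'$ is free. If two such centers $c$ gave the same $c'$, their anchors would be at distance less than $2\rho(z)+2\rho(z')$, again contradicting Lemma~\ref{lem:anchors}(b). Each of the two kinds of redundant center therefore injects into the free centers.
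\end{proof}

\subsection{Blocks}

A \textbf{block} is a set $T\subseteq S$ together with a center $c\in F$. Its \textbf{charge} is
$$g(T,c)=\sum_{p\in T}d(p,c)^q+\sum_{\substack{p\notin T,\ z(p)\in T\\ d(p,c)>3d(p,Z)}}d(p,c)^q.$$
The second sum lets $c$ replace the anchors in $T$.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] Suppose a family of blocks leaves $Y\subseteq S$ uncovered. Then the block centers together with $Z\cap Y$ have cost at most $\sum g(T,c)+\pi(Y)$.
\item[(b)] If $C'\subseteq C$ and $T_c\subseteq B_c$ for $c\in C'$, then $\sum_{c\in C'}g(T_c,c)\le\Phi(C)+9\Psi_\alpha(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the first sums pay for the covered points. Let $p\in Y$. If $z(p)\in Y$, then $z(p)$ is a center and $\pi(p)$ pays for $p$. Otherwise $z(p)$ lies in a block $(T,c)$, and $d(p,c)^q$ is either at most $\pi(p)$ or included in $g(T,c)$.

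In (b), the terms of $g(T_c,c)$ with $p\in V_c$ total at most the cost of $V_c$. Any other term has $z(p)\in B_c$ and $d(p,c)<d(p,c)/3+D_c/2$, so $d(p,c)<3D_c/4$. Such a $p$ is unstable by Lemma~\ref{lem:geo}(b). Also $r(p)\ge D_c-d(p,c)>D_c/4$, so the term is at most $9r(p)^q$. Since the balls $B_c$ are disjoint, each $p$ gives at most one such term.
\end{proof}

\section{Strict separation with exceptions}\label{sec:exact}

We first treat the range in which the stable points, taken alone, are strictly separated.

\begin{theorem}\label{thm:exact}
For every $\alpha>2+\sqrt3$, there are a constant $K$ and a randomized polynomial time algorithm that, on every instance, returns at most $k$ centers $X$ such that, with probability at least $1-2^{-n}$,
$$\Phi(X)\le\min_{|C|=k}\big(\Phi(C)+K\Psi_\alpha(C)\big).$$
\end{theorem}

\subsection{An unbiased hierarchy}

An unstable point may be close to many clusters. If it became their common representative, it could misplace far more data than it pays for. The next lemma prevents this without knowing which points are unstable.

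An \textbf{$\ell$-retraction} of $N\subseteq S$ is a map $f:N\to N$ such that $d(v,f(v))\le\ell$ for all $v$, and distinct points of $f(N)$ are more than $\ell$ apart. Given masses $m(v)\in\{1,\dots,n\}$, let $m_f(u)=\sum_{v:f(v)=u}m(v)$.

\begin{lemma}\label{lem:retract}
In polynomial time one can find a distribution on $\ell$-retractions with $\E[m_f(u)]=m(u)$ for every $u\in N$.
\end{lemma}

\begin{proof}
Given $\omega\in\mathbb{R}^N$, scan $N$ in nondecreasing order of $\omega$. Whenever an unassigned point is reached, assign to it all unassigned points within distance $\ell$, including itself. This is an $\ell$-retraction with $\omega(f(v))\le\omega(v)$ for all $v$. Hence $\langle\omega,m_f-m\rangle\le0$.

The system ``$\langle\omega,m_f-m\rangle\ge1$ for all $f$'' is therefore infeasible, and the scan is a separation oracle for it. As in Carr and Vempala~\cite{CV}, the ellipsoid method finds an infeasible subsystem of polynomial size. By Farkas' lemma, a convex combination of its vectors $m_f-m$ is zero, and linear programming finds one.
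\end{proof}

Put $\theta=(\alpha-1)^2/(2\alpha)$, which exceeds $1$ because $\alpha>2+\sqrt3$. Let $\ell_t=\theta^t\ell_0$, where $\ell_0$ is half the smallest distance in $F$. Start with $N_0=S$ and $p_0=p$ for each $p\in S$. At level $t\ge1$, give $v\in N_{t-1}$ the mass $|\{p:p_{t-1}=v\}|$, and draw an $\ell_t$-retraction $f$ from Lemma~\ref{lem:retract}. Set $N_t=f(N_{t-1})$ and $p_t=f(p_{t-1})$. Stop at the first level where $\ell_t$ is at least the diameter of $F$. By induction,
\begin{equation}\label{eq:unbiased}
\E\,|\{p:p_t=u\}|=1\qquad\text{for every $u\in S$ and every level $t$.}
\end{equation}
The pairs $(t,v)$ with $v\in N_t$ form a tree of polynomial size, in which the ancestors of $p$ are the nodes $(t,p_t)$.

\begin{lemma}\label{lem:tree}
There are sets $H_c\subseteq G_c$, and distinct nodes $\nu_c$ for the nonempty $H_c$, with two properties. For each $p\in H_c$, the lowest of these nodes that is an ancestor of $p$ is $\nu_c$. Moreover, $Y=S\setminus\bigcup_cH_c$ satisfies
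$$\E\sum_{p\in Y}s(p)^q=O(\Psi_\alpha(C)).$$
\end{lemma}

\begin{proof}
Lemma~\ref{lem:geo}(a,d) and the Lipschitz property of $s$ give the following fact.
\begin{quote}
$(*)$ If $x\in G_c$, $u\in S$ and $d(x,u)<(1-1/\alpha)s(x)$, then either $u\in G_c$, or $u$ is unstable and $D_c/(2\alpha)\le s(u)\le3D_c$.
\end{quote}
Let $\gamma=(\theta-1)/(4\theta^2)$. Let $t_c^-$ be the first level with $\ell_t\ge\gamma D_c$, and let $t_c^+$ be the first level $t\ge t_c^-$ with $|N_t\cap G_c|\le1$. Define
$$H_c=\{p\in G_c:p_t\in G_c\text{ for all }t\in[t_c^-,t_c^+]\}.$$

For $p\in G_c$ and $t\le t_c^-$, summing a geometric series gives $d(p,p_t)\le D_c/4\le s(p)/2$. So $(*)$ applies to the pair $p,p_t$.

For $t_c^-<t\le t_c^+$, each $x\in N_{t-1}\cap G_c$ is at distance more than $\ell_{t-1}$ from another point of $G_c$. By Lemma~\ref{lem:geo}(d),
$$\ell_t<\theta\cdot\frac{2s(x)}{\alpha-1}=(1-1/\alpha)s(x).$$
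So $(*)$ applies to $x$ and its image at level $t$. It also follows that $\gamma D_c\le\ell_t\le3D_c/2$ throughout $[t_c^-,t_c^+]$.

If $H_c$ is nonempty, all its points reach the unique point $v$ of $N_{t_c^+}\cap G_c$. Put $\nu_c=(t_c^+,v)$. For $p\in H_c$ and $t\le t_c^+$, the point $p_t$ is never a stable point of another cluster. This proves the first property.

Now let $p\in G_c\setminus H_c$, and take the first $t\in[t_c^-,t_c^+]$ at which $u=p_t$ is outside $G_c$. By $(*)$, the point $u$ is unstable, and
$$s(p)\le3\alpha s(u),\qquad\gamma s(u)/3\le\ell_t\le3\alpha s(u).$$
Charge $p$ to $(t,u)$. For a fixed $u$, the last inequalities allow only a fixed set of $O(1)$ levels. By~\eqref{eq:unbiased}, each $(t,u)$ is charged by at most one point in expectation. Adding the unstable points themselves, we get $\E\sum_{p\in Y}s(p)^q=O(\sum_{u\in U}s(u)^q)$. Finally, $s(u)\le\alpha r(u)$ on $U$.
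\end{proof}

\subsection{Choosing clusters from the hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Build the tree, choose a price $\lambda$, and draw the anchors. A \emph{marking} selects some nodes and gives each a block $(T,c)$, where $T$ consists of the points below that node in some ball around $c$. A point is \emph{credited} if it has a marked ancestor and belongs to the block of the lowest one.

The \emph{value} of a marking is the total charge of its blocks plus the penalty of the uncredited points. Its \emph{count} is the number of blocks plus the number of uncredited anchors. By Lemma~\ref{lem:blocks}(a), a marking of count at most $k$ gives at most $k$ centers whose cost is at most its value.

The algorithm finds a marking of least value subject to this count, by dynamic programming. A state consists of a node, the block (if any) of its lowest marked proper ancestor, and the count used in its subtree. There are polynomially many blocks, and children are combined one at a time by adding counts. We try all powers of two as $\lambda$, over a range of polynomially many exponents that contains the price chosen below.

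It remains to exhibit a good marking. Take $H_c$, $\nu_c$ and $Y$ from Lemma~\ref{lem:tree}, and put $\Delta=\sum_{p\in Y}s(p)^q$. With probability at least $1/2$ we have $\Delta=O(\Psi_\alpha(C))$. Mark each $\nu_c$ with center $c$ and ball $B_c$. All points of $H_c$ are credited, and they remain so if other marks are erased. By Lemma~\ref{lem:blocks}(b), the total charge is at most $\Phi(C)+9\Psi_\alpha(C)$. If $Y$ is empty, we are done at any price.

Otherwise, let $\lambda$ be the least power of two with $\sum_{p\in Y}\rho(p)^q\ge2500\Delta$. This sum is then at most $5000\Delta$. Since $\lambda/n\le\rho(p)^q\le\lambda$ for $p\in S$, the exponent of $\lambda$ is polynomially bounded. Let $Y_0$ consist of the points of $Y$ in no inner set of a redundant center, and let $R$ be the number of redundant centers. Lemma~\ref{lem:inner}(a,b) gives
$$\sum_{p\in Y_0}\rho(p)^q\le25\Delta,\qquad2500\Delta\le25\Delta+3\lambda R.$$
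By Lemma~\ref{lem:inner}(c), there are at least $400\Delta/\lambda$ free centers. By Lemma~\ref{lem:anchors}(c) and Markov's inequality, with probability at least $1/2$ we have both
$$|Z\cap Y_0|\le400\Delta/\lambda\qquad\text{and}\qquad|Z\cap Y|=O(\Delta/\lambda).$$

For each anchor in $Y$ we give up a different center of $C$, erasing its mark if it has one. For an anchor in $Y_0$ we give up a free center. For an anchor in $Y\setminus Y_0$ we give up the redundant center whose inner set contains it.

Each center $c$ given up has $H_c\subseteq I_c$, and $H_c$ contains no anchor, by Lemma~\ref{lem:inner}(a). So all uncredited anchors still lie in $Y$, and the count is at most $k$. The penalty of the uncredited points is at most
$$\pi(Y)+O(\lambda)\,|Z\cap Y|=O(\Delta).$$
The value is therefore at most $\Phi(C)+O(\Psi_\alpha(C))$.
\end{proof}

A single hierarchy cannot go below $2+\sqrt3$. Take $S=\{-1,0,1\}$ on the line, and let $t=(\sqrt3-1)/2$. For any $\alpha<2+\sqrt3$, every point is stable for the centers $\{-t,1+t\}$, and also for their mirror image. The resulting clusters $\{-1,0\}$ and $\{0,1\}$ cross.

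\section{Reaching the threshold}\label{sec:three}

\begin{theorem}\label{thm:three}
For every $\alpha>3$ and $\epsilon>0$, there are a constant $K$ and a randomized polynomial time algorithm that, on every instance, returns at most $k$ centers $X$ such that, with probability at least $1-2^{-n}$,
$$\Phi(X)\le\min_{|C|=k}\big((1+\epsilon)\Phi(C)+K\Psi_\alpha(C)\big).$$
\end{theorem}

It suffices to prove this with $1+O(\epsilon)$ in place of $1+\epsilon$, assuming that $1/\epsilon$ is an integer that is large in terms of $\alpha$. Set
$$\zeta=\epsilon^3,\qquad L=\zeta^{-3},\qquad\xi=\zeta^4/L^2,\qquad\beta=\xi^{1+2/\xi}.$$
Since $\Psi_4\le\Phi$, Theorem~\ref{thm:exact} provides a constant factor approximation. With $K=O(1/\beta)$, this settles the case $\Psi_\alpha(C)\ge\beta\Phi(C)$. In the remaining case $\Phi(C)>0$, and by trying powers of $1+\epsilon$ we may assume that we know a number $W$ with
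$$\Phi(C)\le W\le(1+\epsilon)\Phi(C),\qquad\Psi_\alpha(C)\le\beta W.$$
Our aim is a solution of cost $(1+O(\epsilon))W$.

\subsection{Choosing the price}

Put $e_c=D_c/(\alpha+1)$, and call $c$ \textbf{crowded} if $e_c\le11\rho(c)$. Every redundant center is crowded. The number $M(\lambda)$ of crowded centers is nondecreasing in $\lambda$, and equals $k$ once $\lambda\ge n\,\mathrm{diam}(F)^q$. By trying polynomially many powers of two, we may assume that
\begin{equation}\label{eq:price}
\lambda M(\lambda)\le\epsilon W<2\lambda M(2\lambda).
\end{equation}
The second inequality lets us use a few extra centers. We prove the following in the Appendix.

\begin{lemma}\label{lem:remove}
Suppose $\Phi(X)\le(1+O(\epsilon))W$ and $\lambda(|X|-k)\le\epsilon^2W/8$. Then in polynomial time, with constant probability, we can find at most $k$ centers of cost $(1+O(\epsilon))W$.
\end{lemma}

Draw the anchors at price $\lambda$. Give each anchor the weight $w(p)=\lambda$, and every other point the weight $w(p)=\pi(p)$. Thus $w(T)=\pi(T)+\lambda|Z\cap T|$, and all weights are positive. Let
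$$U'=\{u\in U:\rho(u)\le(3\alpha+2)s(u)\}.$$

\begin{lemma}\label{lem:weights}
With probability at least $1/2$,
$$\pi(S)=O(W),\qquad\lambda\,\Big|Z\setminus\bigcup_cI_c\Big|=O(W),\qquad w(U')=O(\beta W).$$
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to bound the expectations. Lemma~\ref{lem:anchors} gives $\E\,w(p)=O(\rho(p)^q)$. This is $O(r(p)^q)$ on $U'$, and also outside the inner sets. The second and third bounds follow, and for the first it remains to bound $\pi$ on the inner sets.

Crowded centers contribute $O(\lambda M(\lambda))=O(W)$. Suppose $c$ is not crowded. Take a kept point $x$ with $d(x,c)\le10\rho(c)$ and $\rho(x)\le\rho(c)$. Its ball $B(x,\rho(x))$ lies within distance $11\rho(c)<D_c/2$ of $c$, and so inside $V_c$. This ball has at least $\lambda/\rho(c)^q\ge|I_c|$ points. Its anchor $z$ therefore satisfies
$$\E\sum_{p\in I_c}d(p,z)^q\le2\sum_{p\in I_c}r(p)^q+2|I_c|\,\E\,r(z)^q\le4\sum_{p\in V_c}r(p)^q.$$
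Summing over $c$ finishes the proof.
\end{proof}

Fix anchors satisfying Lemma~\ref{lem:weights}. For a block $T$, whose center we now suppress, define
$$a(T)=g(T)-\pi(T),\qquad b(T)=\lambda(1-|Z\cap T|),\qquad\sigma(T)=g(T)+\pi(T)+|b(T)|.$$
We call $\sigma(T)$ the \textbf{size} of $T$. It bounds $|a(T)|$ and $|b(T)|$. By Lemma~\ref{lem:blocks}(a), disjoint blocks give centers $X$ with
\begin{equation}\label{eq:account}
\Phi(X)\le\pi(S)+\sum a(T),\qquad\lambda|X|\le\lambda|Z|+\sum b(T).
\end{equation}

\begin{lemma}\label{lem:reference}
Let $\cT$ consist of the nonempty blocks $(B_c,c)$ with $c$ not redundant. Then
$$\pi(S)+\sum_{\cT}a(T)\le(1+O(\epsilon))W,\qquad\lambda|Z|+\sum_{\cT}b(T)\le\lambda k+O(\beta W),\qquad\sum_{\cT}\sigma(T)=O(W).$$
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inner}(a,b), every uncovered point lies in $U'$ or in the inner set of a redundant center. These inner sets have total penalty $O(\lambda M(\lambda))=O(\epsilon W)$. Each holds at most one anchor, and its center contributes no block. Together with $w(U')=O(\beta W)$ and Lemma~\ref{lem:blocks}(b), this gives the first two bounds.

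For the third, it remains to bound $\sum|b(T)|$. If $B_c$ has no anchor, then $c$ is crowded by Lemma~\ref{lem:anchors}(a), so such blocks contribute at most $\epsilon W$. For any other block, $|b(B_c)|\le\lambda|(Z\cap B_c)\setminus I_c|$. These terms total $O(W)$ by Lemma~\ref{lem:weights}.
\end{proof}

\subsection{A linear program}

Let $\eta$ be one of $\xi,\xi^2,\dots,\xi^{1/\xi}$. The algorithm tries them all.

\begin{definition}
A \textbf{candidate} is a block given by three concentric balls $T_0\subsetneq T_1\subseteq T$ around its center $c$, where $T_0$ may be empty, such that $w(T_1\setminus T_0)\ge\eta w(T)$. Its \textbf{hole} is $T_0$, its \textbf{head} is $T_1\setminus T_0$, and its \textbf{body} is $T\setminus T_0$. Let $R_T$ be the largest distance from $c$ to a point of the head. An unordered pair of data points \textbf{cuts} $T$ if it can be written as $\{x,u\}$, with $x$ in the body, $u\notin T$, and
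$$d(x,u)\le d(x,c)+R_T.$$
\end{definition}

There are polynomially many candidates. A \textbf{leader} of a candidate is a random point of its head, drawn with probability proportional to $w$. The \textbf{conflict} of $T$ with $T'$ is
$$\kappa(T,T')=\sum_{p\in\mathrm{body}(T')}w(p)\,\Pr\big[\{p,h\}\text{ cuts }T\big],\qquad\text{where $h$ is a leader of $T'$.}$$
A \textbf{packing} is a vector $y\ge0$ on the candidates with $\sum_{T\ni p}y_T\le1$ for every $p\in S$. For a large constant $A=A(\alpha)$, we look for a packing $y$ satisfying
\begin{gather}
\pi(S)+\sum y_Ta(T)\le(1+A\epsilon)W,\qquad\lambda|Z|+\sum y_Tb(T)\le\lambda k+A\xi W,\label{lp:cost}\\
\sum y_T\sigma(T)\le AW,\qquad\sum y_Tw(\mathrm{hole}(T))\le A\xi\eta W,\label{lp:size}\\
\sum_{T,T'}y_Ty'_{T'}\kappa(T,T')\le A\xi\eta W\quad\text{for every packing }y'.\label{lp:conflict}
\end{gather}
Call $T$ \textbf{large} if $\sigma(T)>\xi W$, and \textbf{small} otherwise. We also require $y_T\in\{0,1\}$ for large $T$.

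At most $A/\xi$ large candidates can be used, so we enumerate the choices. What remains is a linear program in $y$. A violated constraint~\eqref{lp:conflict} can be found by linear programming over $y'$, so the ellipsoid method solves the program in polynomial time.

\begin{lemma}\label{lem:feasible}
For some choice of $\eta$, these constraints are feasible.
\end{lemma}

\begin{proof}
Divide each $B_c\in\cT$ into layers. Layer $0$ consists of its points with $r(p)\le(\alpha-2)e_c$. For $j\ge1$, layer $j$ consists of its points with $(\alpha-2)^je_c<r(p)\le(\alpha-2)^{j+1}e_c$. Since $\alpha>3$ and the radius of $B_c$ is below $2e_c$, there are $O(1)$ layers. Take as head the first layer of weight at least $\eta w(B_c)$, which exists because $\eta$ is small. The earlier layers form the hole.

Call $B_c$ \emph{exceptional} if one of its layers has weight in $[\xi\eta w(B_c),\eta w(B_c))$. A block is exceptional for only $O(1)$ of the $1/\xi$ choices of $\eta$. So for some $\eta$, the exceptional blocks have total size $O(\xi W)$. Discard them, and let $y$ be the indicator vector of the remaining candidates. It is a packing, and Lemma~\ref{lem:reference} gives~\eqref{lp:cost} and the first half of~\eqref{lp:size}.

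Each remaining hole has weight $O(\xi\eta)w(B_c)$. If the hole is nonempty, layer $0$ has weight below $\eta w(B_c)$, so $w(B_c)$ is at most twice the weight of its other layers. When $c$ is not crowded, $I_c$ lies in layer $0$. The total weight of all layers other than layer $0$ is therefore at most
$$\pi(S)+\lambda\Big|Z\setminus\bigcup_cI_c\Big|+\lambda M(\lambda)=O(W).$$
This proves the second half of~\eqref{lp:size}.

Next we claim that a pair $\{x,u\}$ cutting one of these candidates $B_c$ contains a point of $U'$. Let $x$ be the point in the body. If $x$ is unstable, then $x\in U'$ by Lemma~\ref{lem:inner}(b), since $c$ is not redundant. So let $x$ be stable, and put $t=\max\{r(x),e_c\}$. The choice of layers gives $R_{B_c}\le(\alpha-2)t$, and hence
$$d(x,u)\le(\alpha-1)t.$$
As $u\notin B_c$, we have $u\notin G_c$. Nor is $u$ a stable point of another cluster: that would force $d(x,u)>(\alpha-1)t$, by Lemma~\ref{lem:geo}(c) if $t=r(x)$, and by Lemma~\ref{lem:geo}(b) if $t=e_c$. Thus $u$ is unstable. Stability of $x$ and~\eqref{eq:sD} give $s(x)\ge\alpha t$, so $s(u)\ge t$. Finally,
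$$\rho(u)\le\rho(c)+d(c,u)\le2D_c+\alpha t\le(3\alpha+2)t.$$
Hence $u\in U'$, proving the claim.

Our candidates are disjoint, so a pair cuts at most two of them. A leader of any candidate $T'$ lies in $U'$ with probability at most $w(U'\cap T')/(\eta w(T'))$. Consequently,
$$\sum_Ty_T\kappa(T,T')\le2(1+1/\eta)\,w(U'\cap T').$$
Summing against any packing $y'$ gives at most $4w(U')/\eta=O(\beta W/\eta)$. Since $\beta\le\xi\eta^2$, this proves~\eqref{lp:conflict}.
\end{proof}

\subsection{Rounding}

Let $y$ be feasible. We keep the large candidates with $y_T=1$. They are disjoint from each other and from the rest of the support of $y$.

For each small candidate $T$, independently sample a Poisson number of \textbf{copies}, with mean $Ly_T$. Draw an independent leader for each copy, and put $L'=(1+\zeta)L$. A point $p$ is
\begin{itemize}
\item \textbf{overloaded} if it belongs to more than $L'$ copies;
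\item \textbf{spoiled} if it belongs to the hole of a copy, or to the body of a copy whose leader $h$ is such that $\{p,h\}$ cuts some copy.
\end{itemize}
The \textbf{core} $T^\circ$ of a copy $T$ consists of its points that are neither overloaded nor spoiled. The copy \textbf{survives} if its leader is in its core and $w(T\setminus T^\circ)\le\sigma(T)$. For a survivor, define
$$a^\circ(T)=g(T)-\pi(T^\circ),\qquad b^\circ(T)=\lambda(1-|Z\cap T^\circ|).$$
Both have absolute value at most $2\sigma(T)$. For other copies, put $a^\circ=b^\circ=0$.

The \textbf{loss} of a copy is $w(T\setminus T^\circ)$ if it survives, and $\min\{\sigma(T),w(T)\}$ otherwise. In both cases the loss is an upper bound on $a^\circ(T)-a(T)$ and on $b^\circ(T)-b(T)$.

\begin{lemma}\label{lem:loss}
The expected total loss is $O(\zeta LW)$.
\end{lemma}

\begin{proof}
In each candidate containing an anchor, call one anchor \emph{principal}. The weight of a candidate, excluding its principal anchor, is at most its size. Let $P$ be the set of spoiled points that are not overloaded. The loss of a copy $T$ is at most the sum of:
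\begin{enumerate}
\item $\sigma(T)$, if its leader or principal anchor is overloaded;
\item the weight of its overloaded points other than the principal anchor;
\item $w(P\cap T)$;
\item $w(T)$, if its leader is in $P$.
\end{enumerate}
Indeed, items 1 and 4 cover the case that the leader is outside the core. Otherwise the loss is at most $\min\{\sigma(T),w(T\setminus T^\circ)\}$, which is covered by items 1--3.

In a Poisson sample, the other copies, as seen from any one copy, are distributed as a fresh sample. So the number of other copies containing a given point is Poisson with mean at most $L$. By Chebyshev's inequality, it reaches $L'$ with probability at most $1/(\zeta^2L)=\zeta$. Items 1 and 2 therefore have expected total at most $3\zeta L\sum y_T\sigma(T)=O(\zeta LW)$.

A pair inside a copy cannot cut that same copy. Hence~\eqref{lp:size}, and~\eqref{lp:conflict} with $y'=y$, give
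$$\E\,w(P)\le L\sum y_Tw(\mathrm{hole}(T))+L^2\sum_{T,T'}y_Ty_{T'}\kappa(T,T')=O(L^2\xi\eta W).$$

For item 4, condition on the list of copies and on all leaders except the leader $h$ of one copy $T$. This fixes the set $P^-\subseteq P$ of non-overloaded points that are spoiled by a hole or through the leader of another copy. The pair $\{h,h\}$ cuts nothing, so $h\in P$ only if $h\in P^-$. This has probability at most $w(P^-\cap T)/(\eta w(T))$. The expected total of item 4 is thus at most $1/\eta$ times that of item 3.

Each point of $P$ is in at most $L'$ copies. So items 3 and 4 have expected total at most $(1+1/\eta)L'\,\E\,w(P)=O(L^3\xi W)=O(\zeta LW)$.
\end{proof}

\begin{lemma}\label{lem:forest}
We can compute a forest in which the core of every survivor is connected. We can also color the survivors with $L'$ colors so that cores of the same color are disjoint.
\end{lemma}

\begin{proof}
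For each survivor, join its leader to every other point of its core, with edge lengths given by $d$. No such edge cuts a copy, since its non-leader endpoint would then be spoiled. Take a minimum spanning forest of this graph.

Let $T$ be a survivor with center $c$ and leader $h$, and let $p\in T^\circ\setminus\{h\}$. Let $\{p,p'\}$ be the first edge on the forest path from $p$ to $h$. By minimality,
$$d(p,p')\le d(p,h)\le d(p,c)+R_T.$$
The point $p$ is in the body of $T$, and this edge does not cut $T$, so $p'\in T$. Every vertex of the graph is in some core, so $p'$ is neither overloaded nor spoiled. Hence $p'\in T^\circ$, and by induction the whole path lies in $T^\circ$.

Root the trees, and process the cores in nondecreasing order of the depths of their top vertices. An earlier core that meets the current core contains its top vertex. There are at most $L'-1$ such cores, so greedy coloring succeeds.
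\end{proof}

A random color is good on average, but cost and number of centers must be controlled together. We achieve this by choosing colors independently in small pieces of the forest.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The sum of $a(T)$ over all copies has mean $L\sum_{T\text{ small}}y_Ta(T)$ and variance at most
$$L\sum_{T\text{ small}}y_T\sigma(T)^2=O(L\xi W^2).$$
The same holds for $b$. By Lemma~\ref{lem:loss} and the inequalities of Markov and Chebyshev, with constant probability the copies have total size $O(LW)$, and
\begin{equation}\label{eq:sample}
\sum_{\text{survivors}}a^\circ(T)\le L\sum_{T\text{ small}}y_Ta(T)+O(\zeta LW),
\end{equation}
and likewise for $b$. Assume that this happens.

Place the size of each survivor on its leader, and put $\tau=\zeta^2W/L$. Repeatedly choose a lowest vertex whose remaining subtree carries size more than $\tau$, and detach that subtree. This chooses $O(LW/\tau)$ vertices, and deleting them from the forest leaves components of size at most $\tau$. Discard the survivors whose cores contain a chosen vertex. Their total size is at most
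$$O(LW/\tau)\cdot L'\cdot\xi W=O(\zeta^2LW),$$
so~\eqref{eq:sample} and its analogue for $b$ still hold. Each remaining core lies in one component.

In each component, independently choose one of the $L'$ colors uniformly, and select the survivors of that color. The selected cores are disjoint. The sum of $a^\circ$ over the selection has variance at most $4\tau\cdot O(LW)=O(\zeta^2W^2)$. By~\eqref{eq:sample}, \eqref{lp:size} and $L'=(1+\zeta)L$, its mean is at most $\sum_{T\text{ small}}y_Ta(T)+O(\zeta W)$. The same holds for $b^\circ$. With constant probability, both sums are within $O(\zeta W)$ of their means.

Apply Lemma~\ref{lem:blocks}(a) to the selected copies and the large candidates that we kept. They cover at least the disjoint union of the selected cores and those large candidates. So~\eqref{eq:account} holds with $a^\circ,b^\circ$ in place of $a,b$ for the copies. By~\eqref{lp:cost}, the resulting centers satisfy
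$$\Phi(X)\le(1+O(\epsilon))W,\qquad\lambda(|X|-k)\le O(\zeta W)\le\epsilon^2W/8.$$
Lemma~\ref{lem:remove} completes the proof.
\end{proof}

\section{Discussion}

Center stability can be used without assuming that it holds. Above $\alpha=3$, an efficient algorithm can be nearly optimal up to an error proportional to the unstable cost. Below $3$, a vanishing amount of unstable cost makes close approximation NP-hard. The range $2\le\alpha<3$, although tractable for fully stable data, does not tolerate exceptions.

We have not settled the endpoint $\alpha=3$, and we do not know whether the factor $1+\epsilon$ can be removed for $3<\alpha\le2+\sqrt3$. Our constants are also large. In Theorem~\ref{thm:three}, $K$ is exponential in a power of $1/\epsilon$, and the exponent of the running time is polynomial in $1/\epsilon$. A practical algorithm with a guarantee of the form~\eqref{eq:goal} would be valuable.

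\appendix

\section{Removing the extra centers}

We find a solution of moderate cost with fewer than $k$ centers, and combine it with $X$ in the manner of Jain and Vazirani~\cite{JV}.

\begin{proof}[Proof of Lemma~\ref{lem:remove}]
Let $j=|X|-k$, and assume $j\ge1$. Put $m=\lfloor\epsilon W/(4\lambda)\rfloor$. The hypothesis gives $\epsilon W/(4\lambda)\ge2j/\epsilon$, so $m\ge j/\epsilon$. By~\eqref{eq:price}, we also have $m\le M(2\lambda)/2$.

Join every center of $C$ to its nearest other center, breaking ties by a fixed order on pairs. The resulting graph is a forest, so it has a proper coloring with two colors. One color contains at least $m$ centers that are crowded at price $2\lambda$. Delete $m$ of them. Their nearest neighbors remain.

For a deleted center $c$, write $\rho$ for its radius at price $2\lambda$. Each $p\in V_c$ now pays at most $(r(p)+D_c)^q$, where $D_c=O(\rho)$. This is $O(r(p)^q)$ if $r(p)\ge\rho$. At most $2\lambda/\rho^q$ points have $r(p)<\rho$, and together they pay $O(\lambda)$. So some $k-m$ centers have cost $O(W+\lambda m)=O(W)$. A constant factor approximation, or enumeration if $k-m=1$, finds a set $X'$ of at most $k-m$ centers with $\Phi(X')=O(W)$.

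For each center of $X'$, protect a nearest center of $X$. At least $m+j$ centers of $X$ are unprotected. Delete $j$ of them uniformly at random, leaving $k$ centers. A point $p$ loses its nearest center with probability at most $j/(m+j)\le\epsilon$. In that case there is still a protected center within distance $2d(p,X')+d(p,X)$. The expected increase in cost is therefore $O(\epsilon)(\Phi(X')+\Phi(X))=O(\epsilon W)$, and Markov's inequality gives the lemma.
\end{proof}

\end{document}
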